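# Profile partitions: the exact price of conditional validity and the number of cells it takes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally valid conformal methods control coverage on each cell of a partition of the feature space. `CD-split`$^+$ forms its cells by clustering profiles, the conditional distributions of the density residual. We ask what such a clustering optimizes and how many cells it needs. First, we compute the smallest size of any locally valid method, averaged over coverage levels, for every distribution and sample size. It equals the size of the highest predictive density set, minus half of a $k$-means objective for the profiles, plus an explicit sampling term. Hence the price of conditional validity is half the variance of the profile. Next, we show that reducing the $k$-means term to a fraction $\varepsilon$ of the size takes $\kappa^{\Theta(1/\sqrt\varepsilon)}$ cells in the worst case, where $\kappa$ is the number of labels or its continuous analogue. Overlapping constraints achieve the same with $\Theta(\log\kappa/\sqrt\varepsilon)$ functions. Finally, profile partitions can correct an inconsistent density estimate at the minimax rate $1/\log n$, for any number of features. In the worst case, `CD-split`$^+$ is at least this slow even when it is given the true density.

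## 1 Goals in Local Conformal Prediction

A prediction region reports the plausible values of a target $Y\in\mathcal Y$ given features $X\in\mathcal X$. Ideally, it covers $Y$ with probability $1-\alpha$ at every value of $X$ and is as small as possible.

Throughout, $|\cdot|$ is a measure on $\mathcal Y$, such as Lebesgue or counting measure, with $|\mathcal Y|<\infty$. The target has a conditional density $f(y|x)$, and regions may be randomized. Let $q_\alpha(x)$ be the largest $\alpha$-quantile of $f(Y|x)$ given $X=x$. The ideal region is the *highest predictive density* (hpd) set $C^*_\alpha(x)$. It consists of $\{y:f(y|x)>q_\alpha(x)\}$, with ties included at random so that the coverage is $1-\alpha$.

With continuous features, no informative method has conditional coverage for all distributions (Vovk, 2012; Lei and Wasserman, 2014). The usual substitute is the following.

**Definition 1 (Local validity).** Let $\mathcal A$ be a finite partition of $\mathcal X$. A method that builds regions $C_\alpha$ from $(X_1,Y_1),\dots,(X_n,Y_n)$ is *locally valid* if
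$$\mathbb P\big(Y_{n+1}\in C_\alpha(X_{n+1})\mid X_{n+1}\in A\big)\ge 1-\alpha$$
for every $\alpha$, every exchangeable law of the $n+1$ instances, and every cell $A$ of positive probability.

We compare regions over all coverage levels at once.

**Definition 2 (Average size).** For i.i.d. data with law $P$, the *average size* is $\int_0^1\mathbb E|C_\alpha(X_{n+1})|\,d\alpha$. We write

- $S^*$ for the average size of the hpd set;
- $S(\mathcal A)$ for the smallest average size of regions that have coverage at least $1-\alpha$ in each cell under $P$;
- $S_n(\mathcal A)$ for the smallest average size of a locally valid method, including methods tailored to $P$.

A locally valid region can be smaller than the hpd set, because it can move coverage from the hard instances of a cell to the easy ones. The saving $S^*-S(\mathcal A)$ thus measures how much weaker local validity is than conditional validity. When there is a single cell, we call it the *price of conditional validity*.

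Izbicki, Shimizu and Stern (2020, 2022) choose the cells by applying $k$-means to the conditional distributions of the density residual. Their asymptotic theory lets the cells shrink, and they argue that these cells stay well populated in high dimensions. They also report that a Euclidean partition gives worse conditional coverage but smaller regions. This suggests two questions. What does such a clustering optimize, and how many cells does it need?

This paper answers both. After a change of weight in their distance, the $k$-means objective is exactly twice the saving $S^*-S(\mathcal A)$. The number of cells that makes it small does not depend on the number of features, but it is exponential in a power of the inverse accuracy.

Section 2 reviews the methods and earlier results. Section 3 introduces the reweighted distance. Section 4 states the size formula, the cell counts and the rates of convergence. The Appendix contains the proofs.

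## 2 Review of some results on partitions and region size

The methods that we study are built from one object.

**Definition 3 (Profile).** The *profile* of $x$ is the cdf
$$H_x(z)=\int_{\{y:f(y|x)\le z\}}f(y|x)\,dy .$$
The profile of a cell is $H_A=\mathbb E[H_X\mid X\in A]$. A density estimate $\hat f$ has profiles $\hat H_x$, defined in the same way.

We treat $\hat f$ as fixed and use the smoothed form of split calibration.

**Definition 4 (`CD-split` on a partition).** Let $U_1,\dots,U_m$ be the residuals $\hat f(Y_i|X_i)$ of the instances in the cell $A(x)$ that contains $x$. Let $\xi$ be uniform on $(0,1)$. The region is $\{y:p(x,y)>\alpha\}$, where
$$p(x,y)=\frac{\#\{i:U_i<\hat f(y|x)\}+\xi\,\big(1+\#\{i:U_i=\hat f(y|x)\}\big)}{m+1}.$$

This method is locally valid. In Izbicki et al. (2022), plain `CD-split` bins $\hat q_\alpha(x)$, so its cells depend on $\alpha$. `CD-split`$^+$ uses one partition for all levels, obtained by $k$-means in the *profile distance*
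$$d^2(x,x')=\int_0^\infty(\hat H_x-\hat H_{x'})^2dz.$$
`HPD-split` uses a single cell and the residual $\hat H_x(\hat f(y|x))$.

It is known that density level sets are the smallest valid regions (Lei and Wasserman, 2014; Sadinle et al., 2019). Average size is the "S criterion" of Vovk et al. (2016), who show that the conditional probability is an optimal score for it. Hoff (2023) proves finite-sample optimality of conformal regions based on a predictive density. Our optimality argument is of the same Neyman–Pearson type. What we add is the value of the optimum.

At one fixed level, Kiyani et al. (2024a) learn a partition whose coverage error decays polynomially in the number of cells. Gibbs et al. (2025) replace cells by a linear space of constraints. Kiyani et al. (2024b) minimize size under such constraints by a duality that we also use. Bach (2025) integrates the trade-off between size and coverage over its Lagrange multiplier, and obtains a quadratic loss for the reciprocal density. Ohn (2026) develops a minimax theory for the coverage and shape of conformal hpd sets. We know of no earlier exact formula for the price of conditional validity, and of no count of the cells needed for all levels.

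## 3 A profile distance based on region size

Low density values occupy a large volume, so they should receive more weight than they do in $d$.

**Definition 5 (Size distance).** For profiles and their differences, let
$$\|H\|^2=\int_0^\infty H(z)^2\,\frac{dz}{z^2}.$$
The *$k$-means objective* of a partition is $W(\mathcal A)=\mathbb E\|H_X-H_{A(X)}\|^2$.

This norm has two other forms. Let $R=1/f(Y|X)$, and define
$$T_x(r)=\mathbb P(R>r\mid X=x),\qquad V_x(t)=|\{y:f(y|x)>t\}| .$$

**Lemma 6.** The inner product of $\|\cdot\|$ satisfies
$$\langle H_x,H_{x'}\rangle=\int_0^\infty T_xT_{x'}\,dr=\int_0^\infty V_xV_{x'}\,dt .$$

That is, the size distance is the Cramér distance between the laws of the reciprocal residual. It is also the $L^2$ distance between the volumes of the level sets.

**Example 7 [Uniform targets].** If $Y|x$ is uniform on a set of measure $\ell(x)$, then $T_x$ is the indicator of $[0,\ell(x))$. Hence $\|H_x\|^2=\ell(x)$ and $\|H_x-H_{x'}\|^2=|\ell(x)-\ell(x')|$.

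## 4 Theoretical properties of profile partitions

We write $\lesssim$ and $\asymp$ for inequality and equality up to absolute constants. Logarithms are natural unless a base is shown.

### 4.1 The exact size of locally valid regions

The first result needs no regularity condition.

**Theorem 8.** Let $p_A=\mathbb P(X\in A)$. For every $P$, $\mathcal A$ and $n$,
$$S^*=\tfrac12\mathbb E\|H_X\|^2,\qquad S(\mathcal A)=S^*-\tfrac12W(\mathcal A),$$
$$S_n(\mathcal A)=S^*-\tfrac12W(\mathcal A)+\sum_{A:\,p_A>0}\big(|\mathcal Y|-\|H_A\|^2\big)\frac{1-(1-p_A)^{n+1}}{2(n+1)} .$$
The last value is attained by `CD-split` on $\mathcal A$ with $\hat f=f$, which is also the smallest locally valid method at each $\alpha$.

The theorem has four consequences.

1. The price of conditional validity is half the variance of the profile. In Example 7, its ratio to $S^*$ is the Gini coefficient of $\ell(X)$.
2. Among partitions with $J$ cells, $k$-means in the size distance selects the one with the *largest* oracle regions. Tuning the partition for small regions does the opposite.
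3. If the profiles are continuous, $H_x(z)-H_A(z)$ is the error in conditional miscoverage at $x$ when its cell uses the cutoff $z$. The saving is therefore a weighted mean squared error of conditional coverage. This is an exact form of the trade-off observed for the Euclidean partition.
4. The sampling term lies between $0$ and $J|\mathcal Y|/(2n+2)$. If $\max_Ap_A\to0$ with $n$ fixed, then $S_n(\mathcal A)\to|\mathcal Y|/2$, the size of a region that ignores the data. So the formula also recovers the impossibility of conditional validity.

Let $\mathcal P_\kappa$ be the set of distributions with $|\mathcal Y|\cdot\sup f\le\kappa$. Every classification problem with $K$ labels belongs to $\mathcal P_K$.

**Corollary 9.** On $\mathcal P_\kappa$,
$$S^*\le\frac{1+\sqrt\kappa}{2}\,S(\{\mathcal X\}).$$
For integer $\kappa$, equality is attained with $\kappa$ labels.

In classification, this is the sharp comparison between the oracle sets of Romano et al. (2020) and those of Sadinle et al. (2019).

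### 4.2 The number of cells

Let $J(\varepsilon,\kappa)$ be the least $J$ such that every $P\in\mathcal P_\kappa$, on any feature space, has a partition with at most $J$ cells and $S(\mathcal A)\ge(1-\varepsilon)S^*$. In this subsection $\kappa\ge2$, and $\varepsilon$ is below an absolute constant.

**Theorem 10.**
$$\log J(\varepsilon,\kappa)\asymp\frac{\log\kappa}{\sqrt\varepsilon}.$$
The upper bound is attained by a fixed Voronoi partition of the profiles. The lower bound holds with $f(y|x)$ affine in $x$, both when $\mathcal Y$ is an interval and when $\mathcal Y$ has $\kappa\ge1/\varepsilon$ labels.

Far fewer constraints suffice if only one level matters, or if the constraints may overlap. Let $\Phi$ be a linear space of bounded functions on $\mathcal X$ that contains the constants. Following Gibbs et al. (2025), call a region *$\Phi$-valid* if
$$\mathbb E\big[\phi(X)\big(\mathbb I\{Y\in C_\alpha(X)\}-(1-\alpha)\big)\big]=0\quad\text{for every }\phi\in\Phi .$$
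Let $S(\Phi)$ be the smallest average size of such regions. Let $D(\varepsilon,\kappa)$ be the least $D$ such that every $P\in\mathcal P_\kappa$ has a space of dimension at most $D$ with $S(\Phi)\ge(1-\varepsilon)S^*$.

**Theorem 11.**

(a) Fix $\alpha$ and $P\in\mathcal P_\kappa$. There is a binning of $q_\alpha(x)$ into at most $1+2\log(\kappa/\alpha)/\varepsilon$ cells such that coverage at least $1-\alpha$ in each cell implies $\mathbb E|C_\alpha(X)|\ge(1-\varepsilon)\mathbb E|C_\alpha^*(X)|$.

(b) $D(\varepsilon,\kappa)\asymp\log\kappa/\sqrt\varepsilon$. The upper bound is attained by the span of $1$ and the functions $1/q_a(x)$, for $a$ in a fixed grid of levels.

A partition that serves all levels thus needs exponentially more constraints than a linear space does. A shape restriction reduces the count, although it remains superpolynomial in $1/\varepsilon$.

**Theorem 12.** Define $J_{\rm lc}$ as $J$, but only over distributions whose conditional densities are log-concave on some $\mathbb R^p$. There are absolute constants $c_1,c_2>0$ such that
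$$\exp(c_1\varepsilon^{-1/4})\le J_{\rm lc}(\varepsilon,\kappa)\le(\log\kappa)^3\exp(c_2\varepsilon^{-1/4}).$$

### 4.3 Convergence to the highest predictive density set

We now allow $\hat f\ne f$ and use the loss of Izbicki et al. (2022),
$$\mathcal L_\alpha=\mathbb P\big(Y_{n+1}\in C_\alpha(X_{n+1})\,\triangle\,C^*_\alpha(X_{n+1})\big).$$
The data are i.i.d. Our first assumption applies their Lipschitz condition to the estimate.

**Assumption 13.** $\hat f\le F$, every $\hat H_x$ is $M$-Lipschitz, and $MF\le B$.

The second replaces consistency. It says that the estimate has the right level sets and that its error is driven by its profile. Let $G_x(z)=\mathbb P(\hat f(Y|X)\le z\mid X=x)$.

**Assumption 14.** $f(y|x)=h_x(\hat f(y|x))$, where $h_x$ is strictly increasing and $h_x(0)=0$. Also, $\|G_x-G_{x'}\|_\infty\le2\|\hat H_x-\hat H_{x'}\|_\infty$ for all $x,x'$.

Assumption 14 holds when $\hat f=f$. Under both assumptions, a level set of $\hat f$ with cutoff $t$ has $\mathcal L_\alpha=\mathbb E|G_X(t)-\alpha|$, which is its conditional coverage absolute deviation. Let $B\ge32$, $n\ge2$, and
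$$\rho_n=\min\{1,\log B/\log n\}.$$

**Theorem 15.** Under Assumptions 13 and 14, there is a fixed partition of the estimated profiles on which `CD-split` has $\mathcal L_\alpha\lesssim\rho_n$ for every $\alpha$. Conversely, for every $\alpha$ and every method, some pair $(\hat f,P)$ satisfying these assumptions has $\mathcal L_\alpha\gtrsim\alpha(1-\alpha)\rho_n$.

Logarithmic rates are familiar in regression on functional covariates (Mas, 2012; Meister, 2016), and here the profile plays the role of such a covariate. The next result shows that a partition shared by all levels pays this cost even when there is no error to correct.

**Theorem 16.** Let $\hat f=f$ and $J\ge2$, and take worst cases over the distributions that satisfy Assumption 13.

(a) Any method that uses one partition with at most $J$ cells for all levels, and one density cutoff per cell and level, has worst-case $\int_0^1\mathcal L_\alpha\,d\alpha\gtrsim\rho_J$.

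(b) Suppose that the cell of $x$ is computed only from the distances $d$ among $x$ and the training features, as in `CD-split`$^+$. Then, at every fixed $\alpha$, the worst case is $\mathcal L_\alpha\gtrsim\alpha(1-\alpha)\rho_J$.

(c) `HPD-split` has $\mathcal L_\alpha\le(2n+2)^{-1/2}$. Plain `CD-split` with $\lceil(B^2n)^{1/3}\rceil$ equal bins has $\mathcal L_\alpha\le2(B/n)^{1/3}$.

Since $\rho_J\ge\rho_n$ for $J\le n$, the worst case of `CD-split`$^+$ is logarithmic, whereas the other two methods have polynomial rates.

## 5 Final Remarks

The profile determines what conditional validity costs. In the size distance, that cost has an analysis of variance: local validity pays the between-cell part and avoids the within-cell part. This gives a reason to cluster with the weight $dz/z^2$, and a reason not to select a partition by the size of its regions.

Profile partitions do remove the dependence on the number of features. However, profiles form an infinite-dimensional set, and $O(\log n)$ features are enough to force a logarithmic rate. Level-specific bins and overlapping constraints avoid the exponential count. By Theorem 15, no method avoids the logarithmic rate if it must correct every error allowed by Assumption 14.

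These results have some limits. The size formula concerns the true density and weights all levels equally. The lower bounds are worst cases, so they are compatible with the good performance of `CD-split`$^+$ in simulations where the profile depends on one feature. Assumption 13 excludes univariate densities with a smooth mode, and Section A.5 gives a slightly slower rate under a weaker condition.

## Appendix A. Proofs

Section A.1 proves the size formulas. Sections A.2 and A.3 prove the upper and lower bounds in Theorems 10 and 11. Section A.4 treats log-concave densities. Sections A.5 and A.6 prove the rates of convergence.

We always have $\int T_x=\mathbb E[R\mid x]=|\{f(\cdot|x)>0\}|\le|\mathcal Y|$. On $\mathcal P_\kappa$ we rescale the measure so that $f\le1$ and $|\mathcal Y|\le\kappa$, which preserves ratios of sizes. Then
$$T_x=1\text{ on }[0,1),\qquad\int T_x\le\kappa,\qquad T_x(r)\le\kappa/r,\qquad1\le\|H_x\|^2\le\kappa.\tag{1}$$

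### A.1 Proofs related to the exact size

**Proof of Lemma 6.** The first equality is the substitution $r=1/z$. Let $R,R'$ be independent reciprocal residuals at $x$ and $x'$. Then
$$\int T_xT_{x'}\,dr=\mathbb E\min(R,R')=\iint\min\{f(y|x),f(y'|x')\}\,dy\,dy'=\int V_xV_{x'}\,dt.\qquad\blacksquare$$

By bilinearity, the lemma extends to the cell averages $H_A$, $T_A$ and $V_A$. Let
$$r_\alpha(x)=\inf\{r\ge0:T_x(r)\le\alpha\},$$
which equals $1/q_\alpha(x)$ for $0<\alpha<1$.

**Lemma 17.** If a region has coverage $c(x)$ at $x$, then for every $\phi\ge0$,
$$\mathbb E|C(x)|\ge\int_0^\phi(T_x-\alpha)\,dr+\phi\,\big(c(x)-(1-\alpha)\big).\tag{2}$$
The smallest size with coverage at least $1-\alpha$ is $\int(T_x-\alpha)_+dr$. The same statements hold for a cell, with $T_A$ in place of $T_x$.

*Proof.* Let $\psi$ be the probability of including $Y$, given $(X,Y)$. Conditionally on $x$, or on the cell, the size is at least
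$$\mathbb E[R\psi]\ge\phi\,\mathbb E\psi-\mathbb E(\phi-R)_+ .$$
Since $\mathbb E(\phi-R)_+=\int_0^\phi(1-T)\,dr$, this gives (2). Equality holds at $\phi=r_\alpha$ for the region that contains $\{R<r_\alpha\}$ and the fraction of $\{R=r_\alpha\}$ that gives coverage $1-\alpha$. ∎

**Proof of Theorem 8.** Integrate Lemma 17 over $\alpha$, using $\int_0^1(T-\alpha)_+d\alpha=T^2/2$. This step parallels the passage from quantile scores to the continuous ranked probability score (Gneiting and Ranjan, 2011). It gives
$$S^*=\tfrac12\mathbb E\|H_X\|^2,\qquad S(\mathcal A)=\tfrac12\mathbb E\|H_{A(X)}\|^2.$$
The difference is $W(\mathcal A)/2$, because $H_{A(X)}$ is the conditional mean of $H_X$ given the cell.

*Optimality.* Fix $\alpha$ and a locally valid method. Averaging over the order of the $n$ observations changes neither validity nor expected size, so assume that the method is symmetric.

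Given $n+1$ fixed instances, let $\psi_i$ be the probability that the region built from the other $n$ includes instance $i$. Let $N_A$ be the number of instances in $A$. Validity under a uniform permutation of these instances gives
$$\sum_{i:\,x_i\in A}\psi_i\ge(1-\alpha)N_A.\tag{3}$$

The expected measure of the part of the region where $f>0$ is
$$\mathbb E[R_{n+1}\psi_{n+1}]=\frac1{n+1}\,\mathbb E\sum_iR_i\psi_i.$$
Under (3), the sum is smallest when, in each cell, the total weight $(1-\alpha)N_A$ goes to the smallest $R_i$. Definition 4 does exactly this.

If $f(y|X_{n+1})=0$, then (3) forces the inclusion probability of $y$ to be at least $(1-\alpha N_A)_+$. Definition 4 attains this bound as well, since then $p=\xi/N_A$ almost surely.

*Value.* The average size of `CD-split` is $\mathbb E\int p(X_{n+1},y)\,dy$. Condition on $X_{n+1}\in A$ and on the number $m$ of observations in $A$. In the integrated numerator of $p$, the term $\xi$ contributes $|\mathcal Y|/2$. Each observation contributes
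$$\mathbb E\big[R\,(\mathbb I\{R'>R\}+\tfrac12\mathbb I\{R'=R\})\big]=\tfrac12\mathbb E\min(R,R')=\tfrac12\|H_A\|^2,$$
where $R,R'$ are independent draws from the cell. The conditional average size is thus
$$\tfrac12\|H_A\|^2+\frac{|\mathcal Y|-\|H_A\|^2}{2(m+1)}.$$
The formula follows because $m\sim\mathrm{Bin}(n,p_A)$ and
$$p_A\,\mathbb E\frac1{m+1}=\frac{1-(1-p_A)^{n+1}}{n+1}.\tag{4}$$
∎

**Proof of Corollary 9.** By (1) and monotonicity, $T=T_x$ satisfies
$$\int_\kappa^\infty T^2\le T(\kappa)\int_0^\kappa(1-T)\le\int_0^\kappa T(1-T).$$
Hence $\int_0^\infty T^2\le\int_0^\kappa T$. The case $\kappa=1$ is immediate. For $\kappa>1$, let $\eta$ be the mean of $\mathbb ET_X$ over $[1,\kappa]$. Theorem 8 and Jensen's inequality give
$$2S^*\le1+(\kappa-1)\eta,\qquad2S(\{\mathcal X\})\ge1+(\kappa-1)\eta^2.$$
The ratio of the right sides is largest at $\eta=1/(1+\sqrt\kappa)$, where it equals $(1+\sqrt\kappa)/2$. Equality holds if $Y|X$ is uniform on $\kappa$ labels with probability $\eta$ and is deterministic otherwise. ∎

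### A.2 Upper bounds in Theorems 10 and 11

Suppose that a finite set of functions approximates each profile $H$ with squared error at most $\varepsilon\|H\|^2$. Cell means minimize squared error, so the Voronoi partition of this set has $W\le2\varepsilon S^*$. By Theorem 8, it is then enough to count the functions.

We use Theorem 2.7.5 of van der Vaart and Wellner (1996), after rescaling. The nonincreasing functions from an interval of length $l$ to $[0,a]$ have an $\eta$-net in $L^2$ of log-cardinality $\lesssim a\sqrt l/\eta$.

**Upper bound in Theorem 10.** Let $\delta=\sqrt{\varepsilon/8}$ and $L=\lceil2\log_2\kappa\rceil$. We approximate $T=T_x$ separately on the blocks $[2^k,2^{k+1})$, $k\ge0$.

Let $s$ be the power of two with $\|H\|\le s<2\|H\|$. It has at most $L+1$ possible values. Put $b_k=2^{k/2}T(2^k)$. Since $b_k^2\le2\int_{2^{k-1}}^{2^k}T^2$, we have $\sum_kb_k^2\le2s^2$.

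For $k<L$, use the precision $\eta=\delta s/\sqrt L$ and let $n_k=\lceil b_k/\eta\rceil$. By Cauchy–Schwarz,
$$\sum_{k<L}n_k\le L+\sqrt2L/\delta\le3L/\delta.$$
So there are at most $2^{4L/\delta}$ vectors $(n_k)$. Given $s$ and $n_k$, block $k$ has an $\eta$-net of log-cardinality $\lesssim n_k$.

For $k=L+j$ with $j\ge0$, (1) gives $b_k\le2^{-j/2}$. Use the precision $\delta2^{-j/4}$, at a log-cardinality $\lesssim2^{-j/4}/\delta$.

The total log-cardinality is $\lesssim L/\delta$. The total squared error is at most
$$\delta^2s^2+\delta^2\sum_{j\ge0}2^{-j/2}\le8\delta^2\|H\|^2=\varepsilon\|H\|^2.\qquad\blacksquare$$

**Proof of Theorem 11(a).** By (1), $1\le r_\alpha(x)\le\kappa/\alpha$. Round $r_\alpha(x)$ down to a power $\phi(x)$ of $1+\varepsilon$, and partition by the value of $\phi$. This gives the stated number of cells. Coverage in each cell makes the last term of (2) nonnegative in expectation. Since $T_x-\alpha$ is nonincreasing,
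$$\int_0^{\phi}(T_x-\alpha)\,dr\ge\frac{\phi}{r_\alpha}\int_0^{r_\alpha}(T_x-\alpha)\,dr\ge(1-\varepsilon)\,\mathbb E|C^*_\alpha(x)|.\qquad\blacksquare$$

**Upper bound in Theorem 11(b).** Let $\delta=\sqrt{\varepsilon/8}$ and $a_j=\min\{1,\sinh^2(j\delta)/\kappa\}$ for $j\ge0$. Let $\Phi$ be spanned by $1$ and the functions $r_{a_j}$ with $0<a_j<1$. Its dimension is $\lesssim\log\kappa/\delta$.

For $\alpha\in(a_{j-1},a_j]$, apply (2) with $\phi=r_{a_j}(x)$, which is zero if $a_j=1$. For a $\Phi$-valid region the last term has mean zero. The saving at level $\alpha$ is therefore at most
$$\mathbb E\int(T_X-\alpha)\,\mathbb I\{\alpha<T_X\le a_j\}\,dr.$$
Let $\underline t$ be the largest grid point strictly below $t$, with $\underline0=0$. Integrating over $\alpha$,
$$S^*-S(\Phi)\le\tfrac12\,\mathbb E\int\big(T_X-\underline{T_X}\big)^2dr.$$
Convexity of $\sinh^2$ gives $t-\underline t\le2\delta\sqrt{t(t+1/\kappa)}$. By (1), the right side is at most $2\delta^2(\mathbb E\|H_X\|^2+1)\le8\delta^2S^*=\varepsilon S^*$. ∎

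### A.3 Lower bounds in Theorems 10 and 11

**Lemma 18.** Let $X$ be uniform on $\{0,1\}^N$, with coordinates $X^{(i)}$. If a partition has $J$ cells and $\log J\le N/4$, then $\sum_i\mathbb E\operatorname{Var}(X^{(i)}\mid A(X))\ge N/8$.

*Proof.* Let $\pi_i=\mathbb E[X^{(i)}\mid A(X)]$, and let $I$ denote mutual information. Pinsker's inequality and independence of the coordinates give
$$2\sum_i\mathbb E(\pi_i-\tfrac12)^2\le\sum_iI(X^{(i)};A(X))\le\log J.$$
The conditional variance is $\frac14-(\pi_i-\frac12)^2$. ∎

**Construction.** Let $m=\lfloor(3000\varepsilon)^{-1/2}\rfloor\ge1$. Set $v=1/m$ if $\mathcal Y=[0,\kappa]$, and $v=1$ if $\mathcal Y$ has $\kappa\ge1/\varepsilon$ labels. Let
$$L=\lfloor\log_2(1+\kappa/(2mv))\rfloor,\qquad N=mL.$$
In both cases $L\gtrsim\log\kappa$, so $N\gtrsim\log\kappa/\sqrt\varepsilon$.

For $k=0,\dots,L-1$, cut the range of density values $[\lambda4^{-k-1},\lambda4^{-k}]$ into $m$ equal windows, where $\lambda$ is chosen below. This gives $N$ windows $[u_i-w_i,u_i+w_i]$, with $w_i=3\lambda4^{-k}/(8m)$.

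To window $i$, attach two subsets of $\mathcal Y$, each of measure $v_i=2^kv$. All these subsets can be disjoint, since their total measure is $2mv(2^L-1)\le\kappa$.

Let $X$ be uniform on $\{0,1\}^N$. Let $f(\cdot|x)$ equal $u_i+x^{(i)}w_i$ and $u_i-x^{(i)}w_i$ on the two subsets of window $i$, and zero elsewhere. Its mass is $\frac52mv\lambda(1-2^{-L})$ for every $x$. Choose $\lambda$ to make this equal to one. Then $f\le\lambda<1$, so the law is in $\mathcal P_\kappa$.

We have $V_x=V_0+\sum_ix^{(i)}\Delta_i$, where $\Delta_i$ equals $-v_i$ on the lower half of window $i$ and $v_i$ on the upper half. The $\Delta_i$ are orthogonal, and they share the squared norm
$$\gamma=2v_i^2w_i=\frac{3\lambda v^2}{4m}.$$
Also, $V_x\le4mv2^k$ on the $k$-th range, and $V_x\le2mv2^L$ below $\lambda4^{-L}$. Hence
$$S^*\le\tfrac12(12L+4)m^2v^2\lambda\le\tfrac{32}3m^2N\gamma.$$
By the choice of $m$, any saving of at least $N\gamma/256$ exceeds $\varepsilon S^*$.

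**Lower bound in Theorem 10.** If $\log J\le N/4$, Lemma 18 gives $W(\mathcal A)\ge N\gamma/8$. The saving is then at least $N\gamma/16$. So $\log J(\varepsilon,\kappa)>N/4$. ∎

**Lower bound in Theorem 11(b).** Suppose that $\dim\Phi=D\le N/20$. Put $\sigma_i=2X^{(i)}-1$, and let $\phi_i$ attain $e_i=\min_{\phi\in\Phi}\mathbb E|\sigma_i-\phi(X)|$.

The vector $(\phi_i(x))_{i\le N}$ ranges over a subspace of dimension at most $D$. By Sauer's lemma, the pattern $(\mathbb I\{\phi_i(x)>0\})_{i\le N}$ takes at most $(eN/D)^D\le e^{N/4}$ values. Applying Lemma 18 to the partition by patterns,
$$\sum_ie_i\ge\sum_i\mathbb P\big(\mathbb I\{\phi_i(X)>0\}\ne X^{(i)}\big)\ge N/8.$$
By linear programming duality, there are functions $g_i$, orthogonal to $\Phi$, with $|g_i|\le1$ and $\mathbb E[g_i(X)\sigma_i]=e_i$.

Let $\beta_i$ be the mass of the windows above window $i$, which does not depend on $x$. Let $\mu_i=v_i(u_i+w_i)$. On the disjoint intervals $[\beta_i,\beta_i+\mu_i]$, the size of the hpd set is an affine function of its coverage, with slope
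$$\frac1{u_i+X^{(i)}w_i}=\text{constant}-\frac{\sigma_iw_i}{2u_i(u_i+w_i)}.$$
When $1-\alpha$ lies in the middle half of the $i$-th interval, report the hpd set with coverage $1-\alpha+\mu_ig_i(x)/4$. At the other levels, report $C^*_\alpha$.

These regions are $\Phi$-valid. Since $\mathbb Eg_i=0$, they save $v_iw_ie_i/(8u_i)$ on a set of levels of length $\mu_i/2\ge v_iu_i/2$. The total saving is at least $\gamma\sum_ie_i/32\ge N\gamma/256$. So $D(\varepsilon,\kappa)>N/20$. ∎

### A.4 Proof of Theorem 12

**Upper bound.** Let $g(w)=V_x(e^{-w})^2e^{-w}$. The set $\{(y,w):f(y|x)>e^{-w}\}$ is convex, so $g$ is log-concave by Prékopa's theorem. By Lemma 6, the size distance is the $L^2$ distance between the functions $\sqrt g$. Write
$$g(w)=\frac s\sigma\,g_0\Big(\frac{w-\mu}\sigma\Big),$$
where $s=\|H_x\|^2\in[1,\kappa]$ and $g_0$ is a log-concave density with mean 0 and variance 1.

The density $g/s$ vanishes for $w<0$ and is at most $\kappa^2e^{-w}$. Hence $\mu,\sigma\lesssim\log\kappa$. Since $g(w)e^w$ is nondecreasing, $g(w)\le\int_w^\infty g\le s$. Thus $g/s\le1$, and so $\sigma^2\ge1/12$.

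Round $\log s$, $\log\sigma$ and $\mu$ down to multiples of $\varepsilon$. There are $\lesssim(\log\kappa/\varepsilon)^3$ outcomes. The density $g_0$ is unimodal, is bounded by 1, and has a mode in $[-\sqrt3,\sqrt3]$. Therefore $\int(1+|u|)\,|dg_0(u)|\lesssim1$, and rounding changes $g$ by $\lesssim\varepsilon s$ in $L^1$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, it changes $\sqrt g$ by $\lesssim\sqrt{\varepsilon s}$ in $L^2$.

Univariate log-concave densities with mean 0 and variance 1 have a Hellinger $\delta$-net of log-cardinality $\lesssim\delta^{-1/2}$ (Kim and Samworth, 2016). Replace $g_0$ by a point of this net, with $\delta=\sqrt\varepsilon$. The total squared error is $\lesssim\varepsilon\|H_x\|^2$. Rescale $\varepsilon$ by a constant and apply the first paragraph of Section A.2.

**Lower bound.** Fix a smooth $\zeta\not\equiv0$, supported in $(0,1)$, with $\int\zeta=0$ and $|\zeta'|,|\zeta''|\le1/8$. For $x\in\{0,1\}^m$ and $t\in[0,1]$, let
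$$V_x(t)=2(1-t)+m^{-2}\sum_{i=1}^mx^{(i)}\zeta(2mt-m-i+1).$$
Then $\int V_x=1$, $V_x'\le-7/4$ and $|V_x''|\le1/2$. So $w\mapsto V_x(e^{-w})$ is increasing and concave, and the inverse of $V_x$ is a log-concave density on $[0,2]$ that is bounded by 1.

The perturbations are orthogonal, with equal squared norms $\asymp m^{-5}$, and $S^*\le1$. If $X$ is uniform and $\log J\le m/4$, Lemma 18 gives a saving $\gtrsim m^{-4}$. Take $m$ to be a small multiple of $\varepsilon^{-1/4}$. ∎

### A.5 Upper bounds in Theorems 15 and 16

Under Assumptions 13 and 14, each $G_x$ is continuous. Let $G_A$ be its average over the cell $A$.

**Lemma 19.** With $J$ cells, the cutoff $\hat t$ of Definition 4 satisfies $\mathbb E|G_{A(X)}(\hat t)-\alpha|\le\sqrt{J/(2n+2)}$.

*Proof.* Given $m$ observations in the cell, $\hat t=U_{(j)}$ with $j=\lfloor\alpha(m+1)-\xi\rfloor+1$, where $U_{(0)}=-\infty$ and $U_{(m+1)}=\infty$. The index $j$ has mean $\alpha(m+1)$ and variance at most $1/4$.

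Given $j$, the variable $G_A(\hat t)$ is a uniform order statistic, with mean $j/(m+1)$ and variance at most $1/(4m+8)$. Its mean squared distance from $\alpha$ is thus at most $1/(2m+2)$. Apply (4) and Jensen's inequality. ∎

**Upper bound in Theorem 15.** Fix an integer $k\ge1$ and let $N=\lceil Bk\rceil$. Assign $x$ to a cell according to the sequence $\lfloor k\hat H_x(iF/N)\rfloor$, $i=1,\dots,N$. This sequence is nondecreasing, so
$$J\le\binom{N+k}k\le(e(B+2))^k.$$
A profile rises by at most $1/k$ between grid points. Hence profiles in the same cell are within $2/k$ of each other in the supremum norm, and $\|G_x-G_{A(x)}\|_\infty\le4/k$. By Lemma 19,
$$\mathcal L_\alpha\le4/k+\sqrt{J/(2n+2)}.$$
Take $k=\lfloor\log n/(2\log(e(B+2)))\rfloor$, so that $J\le\sqrt n$. If this integer is zero, then $\rho_n\gtrsim1$ and there is nothing to prove. ∎

If the profiles are only uniformly Hölder continuous, the same proof with $N=k^{O(1)}$ gives the rate $\log\log n/\log n$.

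**Proof of Theorem 16(c).** The `HPD-split` residual is uniform given $X$, so Lemma 19 applies with one cell.

For `CD-split`, cut $[0,F]$ into $J$ equal bins. The closure of the bin of a cell $A$ contains a point $t_A$ with $H_A(t_A)=\alpha$, and $|H_x(t_A)-\alpha|\le B/J$ for $x\in A$. The differences $H_x(\hat t)-H_x(t_A)$ have a common sign, so their mean absolute value over the cell is $|H_A(\hat t)-\alpha|$. Thus
$$\mathcal L_\alpha\le B/J+\sqrt{J/(2n+2)},$$
and the stated choice of $J$ gives the bound. ∎

### A.6 Lower bounds in Theorems 15 and 16

**Construction.** Let $b=\lfloor B/2\rfloor\ge16$. Cut $[1/2,1]$ into $k$ equal windows, and cut each window into $b$ equal slots. Let $X$ be uniform on $\{1,\dots,b\}^k$.

For each $i$, let $\hat H_x$ spread mass $1/k$ uniformly over slot $x^{(i)}$ of window $i$. This is the profile of the decreasing density $\hat f(\cdot|x)$ on $[0,2]$ whose level sets have volumes $\int_t^1z^{-1}d\hat H_x(z)$. Assumption 13 holds with $F=1$ and $M=2b$. Distinct features have $\|\hat H_x-\hat H_{x'}\|_\infty=1/k$.

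**Lower bound in Theorem 15.** Let $k=\max\{2,\lceil\log(2n)/\log b\rceil\}$. Draw $\theta(x)\in\{0,1/k\}$ uniformly and independently for each $x$. Put
$$\psi_\theta(u)=u-\theta u(1-u),\qquad h_x(z)=z\,\psi'_{\theta(x)}(\hat H_x(z)).$$
Since $\psi_\theta'$ is nondecreasing with values in $[1/2,3/2]$, the function $h_x$ is strictly increasing. Also, $f=h_x(\hat f)$ is a density, $f\ge\hat f/2$, and $G_x=\psi_{\theta(x)}\circ\hat H_x$. Assumption 14 holds because $0\le\hat H_x-G_x\le1/(4k)$.

The hpd set is $\{y:\hat H_x(\hat f(y|x))>u\}$, where $\psi_{\theta(x)}(u)=\alpha$. The two possible values of $u$ differ by at least $2\alpha(1-\alpha)/(3k)$. Their difference is the $\hat f$-measure of the symmetric difference of the two possible hpd sets. By the triangle inequality and $f\ge\hat f/2$, any region has average loss at least $\alpha(1-\alpha)/(6k)$ over the two values of $\theta(x)$.

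Since $b^k\ge2n$, the feature $X_{n+1}$ is absent from the sample with probability at least $1/2$. On that event, $\theta(X_{n+1})$ is independent of the sample. So some choice of $\theta$ has $\mathcal L_\alpha\ge\alpha(1-\alpha)/(12k)\gtrsim\alpha(1-\alpha)\rho_n$. ∎

**Proof of Theorem 16(a) and (b).** Let $f=\hat f$ and $k\ge k_0=\lceil4\log J/\log b\rceil$. Condition on the data and on the randomization, which fixes the partition and the cutoffs. Let $\pi_i$ be the highest probability of guessing $X^{(i)}$ from the cell. Fano's inequality and independence of the coordinates give
$$\sum_i\pi_i\le\frac{\log J+k\log2}{\log b}\le\frac k2.$$

Let $\alpha\in((i-1)/k,i/k)$. Unless the cutoff $t$ lies inside slot $x^{(i)}$ of window $i$, the value $H_x(t)$ is outside this interval. The cutoff depends on $x$ only through its cell. Therefore
$$\mathcal L_\alpha\ge(1-\mathbb E\pi_i)\,\frac{\operatorname{dist}(k\alpha,\mathbb Z)}k.\tag{5}$$
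Integrating (5) over $\alpha$ with $k=k_0$ gives $\int_0^1\mathcal L_\alpha\,d\alpha\ge1/(8k_0)\gtrsim\rho_J$. This proves (a).

For (b), note that $d^2(x,x')$ is a sum over $i$ of one fixed function of $(x^{(i)},x'^{(i)})$. Permuting the coordinates of all features thus preserves both their joint law and their distances. Hence $\mathbb E\pi_i$ is the same for every $i$, and it is at most $1/2$.

Finally,
$$\operatorname{dist}(k_0\alpha,\mathbb Z)+\operatorname{dist}((k_0+1)\alpha,\mathbb Z)\ge\min(\alpha,1-\alpha).$$
So for some $k\in\{k_0,k_0+1\}$, inequality (5) gives $\mathcal L_\alpha\ge\alpha(1-\alpha)/(4k)\gtrsim\alpha(1-\alpha)\rho_J$. ∎
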